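# Exponential Lower Bounds for Exact Semidefinite Verification of the 3×3 Matrix Cube Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of semidefinite programs that describe exactly which affine $n\times n$ matrix functions of $m$ parameters are positive semidefinite on a hypercube. For every $n\ge3$, we prove that any such description by a linear matrix inequality of size $r$ in $\ell$ scalar variables satisfies $(r+1)(\ell+1)\ge\frac29\,2^m$. For fixed $n$, imposing the inequality at every vertex attains this bound within a factor $O(m)$. However many variables are used, the size is at least $2^{m/3-1}$, although for fixed $n$ each instance can be decided in polynomial time. We prove corresponding bounds for one-sided budget and knapsack uncertainty.

## 1 Introduction

This paper is concerned with the following question.

**Problem 1.** For symmetric matrices $H_0,\dots,H_m\in\mathbb S^n$, write
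$$G(\delta)=H_0+\sum_{i=1}^m\delta_iH_i,$$
and identify $G$ with its tuple of coefficients. For $\Delta\subset\mathbb R^m$ define the cone
$$\mathcal C_n(\Delta)=\{\,G \mid G(\delta)\succeq0\text{ for all }\delta\in\Delta\,\}.$$
How large must a semidefinite program be in order to describe $\mathcal C_n(\Delta)$ exactly?

The question arises in robust control and optimization. There the matrices $H_i$ depend affinely on design variables, such as a Lyapunov matrix or the coefficients of a decision rule. One therefore wants to write $G\in\mathcal C_n(\Delta)$ as a linear matrix inequality (LMI) in the $H_i$ and some auxiliary variables.

We say that a set $\mathcal K$ has a *semidefinite representation of size $r$ in $\ell$ variables* if there are affine maps $L:\mathbb R^\ell\to\mathbb S^r$ and $\pi$ such that
$$\mathcal K=\{\,\pi(\xi)\mid L(\xi)\succeq0\,\}.\tag{1}$$
Several LMIs may be combined into a block diagonal one. Linear equations may be eliminated, which only decreases $\ell$. The coefficients of $L$ and $\pi$ are arbitrary real numbers.

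When $\Delta$ is the cube $\square_m=[-1,1]^m$, deciding membership in $\mathcal C_n(\Delta)$ is the *matrix cube problem*. Imposing $G(\delta)\succeq0$ at every vertex gives a representation with
$$r=n2^m,\qquad \ell=\tfrac12n(n+1)(m+1).\tag{2}$$
Ben-Tal and Nemirovski [1] gave a sufficient condition of polynomial size, whose worst-case conservatism was determined in [10]. Chen and Lall [4] introduced Positivstellensatz certificates for the problem and proved that degree $2m$ always suffices. Their exact certificates again have size exponential in $m$. They explain this by the NP-hardness of the problem [13].

That explanation requires $n$ to grow with $m$. For fixed $n$, the image $G(\square_m)$ is a zonotope in a space of fixed dimension. It has polynomially many vertices, and these can be listed in polynomial time [6]. So the problem is easy for each given $G$, and one may hope for a small representation that works for all $G$. For $n=1$ there is one, with $2m+1$ linear inequalities. Our main result is that there is none for $n\ge3$.

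**Theorem 2.** *Suppose $n\ge3$ and $m\ge1$, and that $\mathcal C_n(\square_m)$ has a semidefinite representation of size $r$ in $\ell$ variables. Then*
$$(r+1)(\ell+1)\ \ge\ \tfrac29\,2^m.\tag{3}$$
*Moreover, whatever the value of $\ell$, we have $r\ge2^{m/3-1}$. If $L$ is block diagonal with blocks of size at most $k$, then $r+1\ge\frac23\,2^{m/2}/\sqrt{k+1}$.*

For fixed $n\ge3$, the representation (2) matches (3) within a factor $O(m)$. In particular, a representation with polynomially many variables must have size $2^m/\mathrm{poly}(m)$. The theorem is unconditional. It applies to every choice of multipliers and basis functions, and to representations that have nothing to do with polynomials.

Lower bounds on semidefinite representations have been studied mainly for polytopes, starting from the factorization theorems of Yannakakis [18] and of Gouveia, Parrilo and Thomas [9]. A version for operator systems appears in [5]. Lee, Raghavendra and Steurer [12] proved a stretched exponential bound for the cut polytope. It carries over to $\mathcal C_n(\square_m)$ when $n>m$, because for $A\succeq0$
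$$\begin{bmatrix}t&-\delta^TA\\-A\delta&A\end{bmatrix}\succeq0\iff t\ge\delta^TA\delta .$$
Much stronger bounds have recently been proved for constraint satisfaction problems [11], for perfect matching [14], and for stable set, knapsack and matroid polytopes [15]. The matching and matroid results show that a problem solvable in polynomial time may need very large semidefinite programs. The bounds in these papers persist under approximation.

The situation for fixed $n$ is different. Discretizing the unit sphere of $\mathbb R^n$ gives linear programming approximations of size polynomial in $m$ and the inverse accuracy. Porto, Designolle, Pokutta and Quintino [16] develop this for the dual problem, which arises in quantum steering. A superpolynomial lower bound for fixed $n$ must therefore exploit exactness.

Our proof has two steps. First we show that any representation yields a sum-of-squares certificate for every $G\in\mathcal C_n(\Delta)$, built from one fixed list of functions of $\delta$. This step adapts the rescaling argument that Scheiderer [17] and Fawzi [7] used to show that certain sets have no semidefinite representation at all. Here we keep track of the size and the number of variables. Second, we construct $3\times3$ instances whose certificates must contain an approximation of the matrix $\mathbf 1\mathbf 1^T-I$ of large order. That the rank of this matrix obstructs small factorizations is a standard observation [8]. The instances, and the interpolation argument that exposes this matrix, are the new ingredients. The same argument applies to other uncertainty sets inside the cube.

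## 2 Preliminaries

For square matrices we write $\langle S,T\rangle=\operatorname{tr}(S^TT)$, and $\|\cdot\|$ is the associated Frobenius norm. The vector $\mathbf 1$ has every entry equal to one.

Given a representation (1), we use the following notation throughout:
$$\Omega=\{\xi\mid L(\xi)\succeq0\},\qquad M(\xi)=\begin{bmatrix}L(\xi)&0\\0&1\end{bmatrix},\qquad\mathcal M=\operatorname{span}\{M(\xi)\mid\xi\in\mathbb R^\ell\}.$$
We put $s=r+1$ and $d=\dim\mathcal M$. Then
$$1\le d\le\min\{\ell+1,\ \tfrac12r(r+1)+1\}.\tag{4}$$

The next lemma is a form of the factorization theorem of [9].

**Lemma 3.** *Suppose the nonempty set $\mathcal K$ is given by (1), and $f$ is a linear functional that is nonnegative on $\mathcal K$. Then there exists $R\in\mathbb R^{s\times s}$ such that*
$$f(\pi(\xi))=\operatorname{tr}\big(R^TM(\xi)R\big)\qquad\text{for all }\xi\in\Omega.$$

*Proof.* Choose $\xi_0$ in the relative interior of $\Omega$, and let the columns of $V$ be an orthonormal basis of the range of $L(\xi_0)$. Every $\xi\in\Omega$ occurs with positive weight in a convex combination of points of $\Omega$ equal to $\xi_0$. Hence $\ker L(\xi_0)\subset\ker L(\xi)$, and this inclusion extends to the affine hull of $\Omega$.

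Within that affine hull, $\Omega$ is therefore defined by the strictly feasible LMI $V^TL(\xi)V\succeq0$. Let $c\ge0$ be the infimum of $f\circ\pi$ on $\Omega$. Conic duality [2] gives $A\succeq0$ with
$$f(\pi(\xi))=\operatorname{tr}\big(AV^TL(\xi)V\big)+c\qquad\text{for all }\xi\in\Omega.$$
If $L(\xi_0)=0$, then $\Omega$ is affine and $f\circ\pi$ is constant on it, so the trace term is absent. Take $R$ to be the positive semidefinite square root of $\operatorname{diag}(VAV^T,c)$. ∎

We also use three standard facts from real algebraic geometry; see [3] and [7, Section 2.3].

1. A set defined by a first-order formula in polynomial equations and inequalities is semialgebraic.
2. If $\mathcal F\subset\mathbb R^n\times\mathbb R^k$ is semialgebraic and projects onto $\mathbb R^n$, then $\mathcal F$ contains the graph of a semialgebraic function on $\mathbb R^n$.
3. A semialgebraic function on $\mathbb R^n$ is smooth outside the zero set of a nonzero polynomial.

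## 3 Certificates from semidefinite representations

Lemma 3 writes $x^TG(\delta)x$ as a sum of squares, but it gives no control over how the squared functions depend on $x$. In this section we show that they may be taken linear in $x$. The reason is that $\mathcal C_n(\Delta)$ is invariant under congruence, so any instance can be shrunk into a small neighborhood of a point where these functions are smooth.

**Theorem 4.** *Suppose $n\ge2$, the cone $\mathcal C_n(\Delta)$ has a representation (1), and $X\subset\Delta$ is finite. Then there are matrices*
$$R_i(\delta)\in\mathbb R^{s\times s},\qquad i=1,\dots,n,\quad\delta\in X,$$
*with the following property. For every $G\in\mathcal C_n(\Delta)$ there exist $Z_1,\dots,Z_n\in\mathbb R^{s\times s}$ and $Y\in\mathcal M$ such that the matrices $T_i(\delta)=Z_iR_i(\delta)$ satisfy*
$$x^TG(\delta)x=\Big\|\sum_{i=1}^nx_iT_i(\delta)\Big\|^2\qquad\text{for all }x\in\mathbb R^n,\ \delta\in X,\tag{5}$$
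$$T_i(\delta)^TT_j(\delta')=R_i(\delta)^T\,Y\,R_j(\delta')\qquad\text{for all }i,j\ge2,\ \delta,\delta'\in X.\tag{6}$$

*Proof.* We first construct the matrices $R_i(\delta)$. Fix $\delta\in X$. For each $x\in\mathbb R^n$ the functional $G\mapsto x^TG(\delta)x$ is nonnegative on $\mathcal C_n(\Delta)$, so Lemma 3 supplies a matrix $R$ for it. The set of pairs $(x,R)$ satisfying the conclusion of that lemma is semialgebraic. We may therefore choose $R=\Phi_\delta(x)$ with $\Phi_\delta$ a semialgebraic function.

Since $X$ is finite, there is a point $\bar x\ne0$ at which every $\Phi_\delta$ is differentiable. Let $U$ be an invertible matrix with first column $\bar x$. For $t=(t_2,\dots,t_n)$ define
$$\rho_\delta(t)=\Phi_\delta\Big(U\begin{bmatrix}1\\t\end{bmatrix}\Big),\qquad R_1(\delta)=\rho_\delta(0),\qquad R_i(\delta)=\frac{\partial\rho_\delta}{\partial t_i}(0)\quad\text{for }i\ge2.$$
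Let $E\subset\mathbb R^s$ be the span of the columns of all $\rho_\delta(t)$, and let $E_1$ be the span of the columns of all $R_1(\delta)$. Denote the orthogonal projections onto these spaces by $\Pi$ and $\Pi_1$. Since $E$ is closed, it contains the columns of every $R_i(\delta)$.

Now let $G\in\mathcal C_n(\Delta)$. For $0<\varepsilon\le1$ set $D_\varepsilon=\operatorname{diag}(\varepsilon,1,\dots,1)$ and
$$G_\varepsilon(\delta)=U^{-T}D_\varepsilon\,G(\delta)\,D_\varepsilon U^{-1}.$$
Then $G_\varepsilon\in\mathcal C_n(\Delta)$, so $G_\varepsilon=\pi(\xi_\varepsilon)$ for some $\xi_\varepsilon\in\Omega$. With $W_\varepsilon=M(\xi_\varepsilon)^{1/2}$, the definition of $\Phi_\delta$ gives
$$\|W_\varepsilon\rho_\delta(t)\|^2=\begin{bmatrix}\varepsilon\\t\end{bmatrix}^TG(\delta)\begin{bmatrix}\varepsilon\\t\end{bmatrix}\qquad\text{for all }t\text{ and all }\delta\in X.\tag{7}$$

The space $E$ is spanned by the columns of finitely many matrices $\rho_\delta(t)$. For each of them the right side of (7) is bounded in $\varepsilon$. Hence $W_\varepsilon\Pi$ is bounded. Taking $t=0$ in (7) gives $\|\varepsilon^{-1}W_\varepsilon R_1(\delta)\|^2=G_{11}(\delta)$, so $\varepsilon^{-1}W_\varepsilon\Pi_1$ is bounded too. Choose a sequence $\varepsilon\to0$ along which
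$$\varepsilon^{-1}W_\varepsilon\Pi_1\to Z_1,\qquad W_\varepsilon\Pi\to Z,$$
and set $Z_2=\dots=Z_n=Z$.

For fixed $t$ and $\delta$, differentiability gives
$$\varepsilon^{-1}\rho_\delta(\varepsilon t)=\varepsilon^{-1}R_1(\delta)+\sum_{i\ge2}t_iR_i(\delta)+\Theta_\varepsilon,\qquad\Theta_\varepsilon\to0.$$
The columns of $\Theta_\varepsilon$ lie in $E$, so $W_\varepsilon\Theta_\varepsilon\to0$. Replace $t$ by $\varepsilon t$ in (7), divide by $\varepsilon^2$, and pass to the limit. This proves (5) when $x_1=1$. The general case follows by homogeneity and continuity.

Finally, for $i,j\ge2$ we have
$$T_i(\delta)^TT_j(\delta')=\lim_{\varepsilon\to0}R_i(\delta)^TM(\xi_\varepsilon)R_j(\delta').$$
Consider the linear map that sends $Y\in\mathcal M$ to the tuple of all right sides of (6). Its image is a finite-dimensional subspace, and hence is closed. The tuple of left sides is a limit of points of this image, so it is the image of some $Y\in\mathcal M$. ∎

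To compare this with [4], list the entries of the matrices $R_i(\delta)$ in a vector $z(\delta)$ of length $ns^2$. Then (5) shows that every $G\in\mathcal C_n(\Delta)$ can be written on $X$ as
$$G(\delta)=\big(z(\delta)\otimes I\big)^TN\,\big(z(\delta)\otimes I\big),\qquad N\succeq0.\tag{8}$$
This is the form of the certificates of Chen and Lall, with the vector of monomials replaced by a vector of arbitrary functions. Up to a polynomial change in size, such certificates are as powerful as general semidefinite representations of $\mathcal C_n(\square_m)$.

## 4 Tightness of vertex enumeration

All of our lower bounds follow from one inequality.

**Theorem 5.** *Suppose $n\ge3$ and $\Delta\subset\square_m$, and that $\mathcal C_n(\Delta)$ has a representation (1). Let $p+q=m$, and let $\mathcal A\subset\{-1,1\}^p$ and $\mathcal B\subset\{-1,1\}^q$ be nonempty sets with $\mathcal A\times\mathcal B\subset\Delta$. Then*
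$$|\mathcal A|\,|\mathcal B|\ \le\ s\,|\mathcal B|+d\,|\mathcal A|.\tag{9}$$

The proof needs two lemmas, which construct the instances. Let $K>1$ and $\kappa=(1-1/K)^{-2}$. For a vector $y$ of any length define the linear functions
$$\lambda(y)=\sum_{j\ge1}K^jy_j,\qquad\mu(y)=\kappa\sum_{j\ge1}K^{2j}y_j.$$
On binary vectors, the second is almost the square of the first.

**Lemma 6.** *If every entry of $y$ is $0$ or $1$, then $\lambda(y)^2\le\mu(y)\le\kappa\,\lambda(y)^2$. If also $y\ne0$, then $\lambda(y)\ge K$.*

*Proof.* The case $y=0$ is trivial. Otherwise let $j$ be the largest index with $y_j=1$. Summing a geometric series gives $K^j\le\lambda(y)\le\sqrt\kappa\,K^j$, so $\lambda(y)^2\le\kappa K^{2j}\le\mu(y)$. The other inequality holds because $\sum_iK^{2i}y_i\le\lambda(y)^2$. ∎

Suppose $p,q\ge1$ and write $\delta=(a,b)\in\mathbb R^p\times\mathbb R^q$. Fix a vertex $(\bar a,\bar b)$ of the cube, and measure disagreement with it by
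$$y_i=\tfrac12(1-\bar a_ia_i),\qquad y'_j=\tfrac12(1-\bar b_jb_j).$$
Define the affine functions
$$\alpha=\lambda(y),\quad\alpha'=\mu(y),\qquad\beta=\lambda(y'),\quad\beta'=\mu(y'),\quad h=\sum_{j=1}^qy'_j.$$
Thus $\alpha,\alpha'$ depend only on $a,\bar a,K$, and $\beta,\beta',h$ depend only on $b,\bar b,K$. Our instance is
$$G(a,b)=\begin{bmatrix}\beta'&-\beta&\beta\\-\beta&2&-\alpha\\\beta&-\alpha&\alpha'+2h\end{bmatrix}.\tag{10}$$

**Lemma 7.** *The function (10) belongs to $\mathcal C_3(\square_m)$. At any vertex $(a,b)$ with $a\ne\bar a$ and $b\ne\bar b$, the vector $x=(1/\beta,\,1,\,1/\alpha)$ satisfies*
$$x^TG(a,b)\,x\le\eta(K)^2,\qquad\text{where }\ \eta(K)^2=2(\kappa-1)+\frac2K+\frac{2q}{K^2}.$$
*In particular, $\eta(K)\to0$ as $K\to\infty$.*

*Proof.* Expanding the squares verifies that
$$\begin{aligned}x^TG(a,b)x={}&(x_2-\alpha x_3+x_3)^2+(x_2-\beta x_1-x_3)^2\\&+(\beta'-\beta^2)x_1^2+(\alpha'-\alpha^2)x_3^2+2(\alpha+h-1)x_3^2.\end{aligned}\tag{11}$$
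At a vertex other than $(\bar a,\bar b)$, either $\alpha\ge K$ or $h\ge1$. Together with Lemma 6, this shows that every term of (11) is nonnegative. At the remaining vertex, $G(\bar a,\bar b)=\operatorname{diag}(0,2,0)$. Since $G$ is affine, it is positive semidefinite on the whole cube.

Substituting $x=(1/\beta,1,1/\alpha)$ in (11) gives
$$\Big(\frac{\beta'}{\beta^2}-1\Big)+\Big(\frac{\alpha'}{\alpha^2}-1\Big)+\frac2\alpha+\frac{2h}{\alpha^2}.$$
By Lemma 6 and $h\le q$, this is at most $\eta(K)^2$. ∎

The instance will be used as follows. When $a\ne\bar a$, its approximate null vector expresses $T_1/\beta$ through $T_2$ and $T_3$, with coefficients that do not involve $\bar b$. If the representation is small, interpolation transfers such an expression to $a=\bar a$. There the inner product of $T_1/\beta$ with $T_3$ equals one for every $b\ne\bar b$, whereas $T_3$ vanishes at $b=\bar b$.

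**Proof of Theorem 5.** If $p=0$ or $q=0$, one of the two sets is a singleton and (9) is trivial. So assume $p,q\ge1$. Apply Theorem 4 with $X=\mathcal A\times\mathcal B$.

Call a pair $(a,b)\in X$ *redundant* if
$$\operatorname{range}R_1(a,b)\subset\sum_{a'\in\mathcal A\setminus\{a\}}\operatorname{range}R_1(a',b).$$
Fix $b$. For each $a$ such that $(a,b)$ is not redundant, choose a vector that lies in the left side but not in the right side. These vectors in $\mathbb R^s$ are linearly independent, so there are at most $s$ of them. Hence at most $s|\mathcal B|$ pairs are not redundant. To prove (9), it remains to show that for each $\bar a\in\mathcal A$ the set
$$J=\{\,b\in\mathcal B\mid(\bar a,b)\text{ is redundant}\,\}$$
has at most $d$ elements. Since $d\ge1$, we may assume $|J|\ge2$.

For each $b\in J$ choose matrices $C_{a,b}\in\mathbb R^{s\times s}$ such that
$$R_1(\bar a,b)=\sum_{a\ne\bar a}R_1(a,b)\,C_{a,b}.\tag{12}$$
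Here and below, the sum is over $a\in\mathcal A\setminus\{\bar a\}$. These matrices do not depend on $K$. For $K>1$ and $b\in J$, define a linear functional on $\mathcal M$ by
$$\varphi_b(Y)=-\sum_{a\ne\bar a}\operatorname{tr}\Big(R_3(\bar a,b)^T\,Y\,\Big(R_2(a,b)+\frac{R_3(a,b)}{\alpha(a)}\Big)C_{a,b}\Big).$$
It depends on $\bar a$ and $K$, but no choice of $\bar b$ has yet been made.

Now let $\bar b\in J$, and let $G$ be the instance (10), padded with zero rows and columns if $n>3$. By Lemma 7, $G\in\mathcal C_n(\square_m)\subset\mathcal C_n(\Delta)$. Let $T_i$ and $Y_{\bar b}$ be the matrices given by Theorem 4. By (6),
$$\varphi_b(Y_{\bar b})=\big\langle T_3(\bar a,b),\,S(b)\big\rangle,\qquad S(b)=-\sum_{a\ne\bar a}\Big(T_2(a,b)+\frac{T_3(a,b)}{\alpha(a)}\Big)C_{a,b}.$$
Equation (5) says that $G_{ij}=\langle T_i,T_j\rangle$ on $X$. Since $\alpha(\bar a)=\alpha'(\bar a)=0$, we read from (10) that
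$$\|T_3(\bar a,b)\|^2=2h(b)\le2q,\qquad\big\langle T_3(\bar a,b),T_1(\bar a,b)\big\rangle=\beta(b).\tag{13}$$

If $b=\bar b$, then $h(b)=0$. Hence $T_3(\bar a,b)=0$ and $\varphi_b(Y_{\bar b})=0$.

If $b\ne\bar b$, multiply (12) on the left by $Z_1/\beta(b)$ and subtract $S(b)$. This gives
$$\frac{T_1(\bar a,b)}{\beta(b)}-S(b)=\sum_{a\ne\bar a}\Big(\frac{T_1(a,b)}{\beta(b)}+T_2(a,b)+\frac{T_3(a,b)}{\alpha(a)}\Big)C_{a,b}.$$
By (5) and Lemma 7, each matrix in parentheses has norm at most $\eta(K)$. Taking the inner product with $T_3(\bar a,b)$ and using (13), we obtain
$$\big|1-\varphi_b(Y_{\bar b})\big|\le\sqrt{2q}\;\eta(K)\sum_{a\ne\bar a}\|C_{a,b}\|.$$
The right side tends to zero as $K\to\infty$.

We have shown that the $|J|\times|J|$ matrix with entries $\varphi_b(Y_{\bar b})$ converges to $\mathbf 1\mathbf 1^T-I$. The limit is invertible because $|J|\ge2$, so the matrix is invertible for large $K$. On the other hand, its entries are values of linear functionals on a space of dimension $d$, so its rank is at most $d$. Therefore $|J|\le d$. ∎

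The main theorem follows by choosing the split of the parameters.

**Proof of Theorem 2.** We first show that
$$2^m\le\tfrac92\,sd.\tag{14}$$
Choose the integer $p$ for which $\tau=2^p/s$ lies in $[3/2,3)$. If $p>m$, then $2^m<3s/2$ and (14) holds. Otherwise apply Theorem 5 with $\mathcal A=\{-1,1\}^p$ and $\mathcal B=\{-1,1\}^{m-p}$. This gives $2^m\le2^m/\tau+\tau sd$, that is,
$$2^m\le\frac{\tau^2}{\tau-1}\,sd.$$
The function $\tau^2/(\tau-1)$ is convex on $[3/2,3]$ and equals $9/2$ at both endpoints. This proves (14).

Inequality (3) follows from (14) and $d\le\ell+1$.

For the second claim, note that $r\ge2$. Indeed, an affine image of a halfspace or an affine space has dimension at most one if it contains no line, whereas $\mathcal C_n(\square_m)$ is pointed and full-dimensional. For $r\ge2$, (4) and (14) give
$$2^m\le\tfrac92(r+1)\big(\tfrac12r(r+1)+1\big)\le8r^3.$$

If $L$ has diagonal blocks of size at most $k$, then $d\le\frac12r(k+1)+1\le\frac12s(k+1)$. Substituting this in (14) gives the last claim. ∎

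Theorem 5 also applies to sets that contain only some of the vertices of the cube. For $X\subset\{-1,1\}^m$ and a prefix $a\in\{-1,1\}^p$, let
$$X_a=\{\,b\mid(a,b)\in X\,\}$$
be the set of completions of $a$. The *width* $\omega(X)$ is the maximum, over $p=0,\dots,m$, of the number of distinct nonempty sets $X_a$ with $a$ of length $p$. This is the usual width of an ordered decision diagram for $X$.

**Theorem 8.** *Suppose $n\ge3$ and $m\ge1$, that $X\subset\{-1,1\}^m$ is nonempty, and that $X\subset\Delta\subset\square_m$. If $\mathcal C_n(\Delta)$ has a semidefinite representation of size $r$ in $\ell$ variables, then*
$$(r+1)(\ell+1)\ge\frac{|X|}{8m\,\omega(X)}\qquad\text{and}\qquad(r+1)^3\ge\frac{|X|}{8m\,\omega(X)}.$$

*Proof.* By (4) it is enough to show that $|X|\le8m\,\omega(X)\,sd$. We may assume $|X|>2d$.

Group the prefixes of each length into classes having the same nonempty set of completions. If a class $\mathcal A$ has completion set $\mathcal B$, then $\mathcal A\times\mathcal B\subset X$. If $|\mathcal B|>2d$, then (9) gives $|\mathcal A|\le s+|\mathcal A|/2$, so $|\mathcal A|\le2s$.

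For $\delta\in X$, let $p$ be the least length such that the prefix $(\delta_1,\dots,\delta_p)$ has at most $2d$ completions. Then $1\le p\le m$. We count the points $\delta$ having a given value of $p$. The prefix of length $p-1$ has more than $2d$ completions, so it lies in one of at most $\omega(X)$ classes, each with at most $2s$ elements. There are two choices for $\delta_p$, and at most $2d$ choices for the remaining coordinates. This gives at most $8\,\omega(X)\,sd$ points. Summing over $p$ completes the proof. ∎

When $\Delta=\operatorname{conv}X$, vertex enumeration has $r=n|X|$ and $\ell=\frac12n(n+1)(m+1)$. So for fixed $n\ge3$ and any family of sets of polynomial width, it minimizes $(r+1)(\ell+1)$ up to a factor polynomial in $m$.

## 5 Examples

### 5.1 Quadratic stability

Consider the system $\dot x=A(\delta)x$, where $A(\delta)=A_0+\sum_i\delta_iA_i$ and the state has dimension $n\ge3$. Fix $P\succ0$ and a decay rate $\sigma>0$. Let $\mathcal K$ be the set of tuples $(A_0,\dots,A_m)$ for which
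$$A(\delta)^TP+PA(\delta)+2\sigma P\preceq0\qquad\text{for all }\delta\in\square_m.$$
The map $A\mapsto-(A^TP+PA)$ is onto $\mathbb S^n$, so $\mathcal C_n(\square_m)$ is an affine image of $\mathcal K$. All the bounds of Theorem 2 therefore apply to $\mathcal K$. Even with three states and a given Lyapunov function, the set of uncertain systems that this function certifies has no representation of subexponential size.

### 5.2 Budget and knapsack uncertainty

Suppose at most $\Gamma$ of the parameters may move from $-1$ to $1$, where $\Gamma$ is an integer with $0\le\Gamma\le m$. The uncertainty set is
$$\Delta=\Big\{\,\delta\in\square_m\ \Big|\ \tfrac12\sum_{i=1}^m(1+\delta_i)\le\Gamma\,\Big\}.$$
Its vertices are the sign vectors with at most $\Gamma$ positive entries. The completions of a prefix depend only on its number of positive entries, so the width is at most $\Gamma+1$. For $n\ge3$, Theorem 8 gives
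$$(r+1)(\ell+1)\ge\frac1{8m(\Gamma+1)}\sum_{j=0}^\Gamma\binom mj,$$
although $\Delta$ is defined by only $2m+1$ linear inequalities.

More generally, let $c_1,\dots,c_m$ and $\Gamma$ be nonnegative integers. The set $X$ of sign vectors with $\frac12\sum_ic_i(1+\delta_i)\le\Gamma$ also has width at most $\Gamma+1$. Hence the bound holds for $\Delta=\operatorname{conv}X$, with the sum of binomial coefficients replaced by $|X|$.

### 5.3 Polynomial certificates

Let $z(\delta)$ be any vector of $k$ functions on the vertices of the cube. Consider the functions $G$ that have a certificate (8). The matrices $N$ for which the right side of (8) is affine in $\delta$ form a linear subspace, so these $G$ form a cone with a representation of size $nk$. If the certificates are exact and $n\ge3$, then $nk\ge2^{m/3-1}$.

This rules out every sparse choice of monomials of subexponential size that is made independently of $G$. For the full vector of multilinear monomials of degree at most $t$, it forces $t\ge0.06\,m$ when $n\ge3$ is fixed and $m$ is large. This follows from the usual estimate for sums of binomial coefficients, since the binary entropy of $0.06$ is less than $1/3$.

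## 6 Conclusions

For matrices of size at least three, every exact semidefinite representation of the matrix cube cone has exponential size. The cause is not NP-hardness, since the bound holds at a fixed matrix size where membership can be decided in polynomial time. Measured by the product of the LMI size and the number of variables, vertex enumeration is optimal within a factor $O(m)$ for each fixed $n\ge3$. It is optimal within a polynomial factor for the convex hull of any set of cube vertices of polynomial width.

The results have three limitations. They concern exact representations that are fixed before $G$ is known, and so they do not restrict approximations or algorithms that adapt to the data. The construction uses three coordinates, and we make no claim about $n=2$. Finally, when exponentially many variables are allowed, we have only located the smallest size between $2^{m/3-1}$ and $n2^m$.
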